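# Fair and Strategy-Proof Multi-resource Allocation in Mobile Edge Computing with Many Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In mobile edge computing (MEC) with several access points, Pareto optimality and Strategy-Proofness (SP) cannot be combined with either Envy-Freeness (EF) or Sharing Incentive (SI). The Maximum Task Product (MTP) rule of Meskar and Liang therefore gives up SP. We ask whether SP, EF, and SI can all be kept exactly, at a cost that vanishes as a fixed system serves more users. Tasks are divisible, capacity may be left idle, and the benchmark is the MTP value, the largest geometric mean of the users' task counts.

If every user needs some computing resource, however little, the answer is yes. An explicit deterministic rule attains $1-\varepsilon$ times the MTP value at every profile, once the number $n$ of users exceeds a polynomial in $1/\varepsilon$ and the system size. The same holds if all users need only bandwidth, which is the classical case of linear utilities. If both kinds of users are admitted, the answer is no: in a system with two access points, no SP and EF rule guarantees $0.998$ of the MTP value for any $n$ divisible by three. The same method shows that, for two resources and Cobb–Douglas utilities, SP and EF rules cannot even be asymptotically Pareto optimal.

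## 1 INTRODUCTION

An MEC task travels over the wireless link of an access point (AP) and then runs on a server attached to that AP. Its computing demand is the same everywhere, but its bandwidth demand depends on the channel. The scheduler learns these demands from the users and charges no money. Since the introduction of Dominant Resource Fairness (DRF) [9], such schedulers have been judged by four properties:

- *Pareto Optimality (PO)*: no user can be helped without hurting another.
- *Envy-Freeness (EF)*: each user likes its own allocation best.
- *Sharing Incentive (SI)*: each user does at least as well as under equal division.
- *Strategy-Proofness (SP)*: reporting the true demand is a dominant strategy.

Meskar and Liang [15] showed that multiple APs make PO+EF+SP and PO+SI+SP impossible. Their rule MTP keeps PO, EF, and SI, but it can be manipulated. The only SP rule in their comparison is equal division, which uses resources poorly.

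Their counterexamples have two users, whereas an AP serves many. One may therefore hope to keep the three guarantees that protect individual users and lose almost no efficiency. The usual way to obtain SP in a large market is to quote each user prices computed from the other reports. This creates envy, because different users then face different prices. SI is a second obstacle, because it forbids holding capacity in reserve against pricing errors.

Call a user *computing* if it demands a positive amount of at least one computing resource, and *link-only* otherwise. The system size $m$, defined in Sec. 3, does not depend on the users. Our contributions are the following.

- For computing users we construct the Strategy-Proof Task Product (SPTP) rule. When $n\ge(m/\varepsilon)^{C}$, for an absolute constant $C$, it is feasible, exactly SP, EF, and SI, and attains $1-O(\varepsilon)$ times the MTP value. There is no prior and no bound on the ratios between demands.
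- A different rule has the same guarantees when all users are link-only. This is the domain of the counterexamples in [15].
- When both kinds of users are admitted, SP and EF alone force a constant loss in MTP value, even for arbitrarily large $n$. The reason is that EF turns the incentive constraints of individuals into a monotonicity constraint on groups.
- The same constraint rules out asymptotic Pareto optimality for SP and EF rules with two resources and Cobb–Douglas utilities. Thus the positive results do not follow from market size alone.

We have not optimized $C$, and the results concern what is attainable rather than practical population sizes.

Sec. 2 reviews earlier work, Sec. 3 gives the model, and Sec. 4 explains why known rules fall short. Sec. 5 proves the impossibility results and then constructs the two rules. Sec. 6 concludes.

## 2 RELATED WORK

DRF has been extended to heterogeneous servers [20] and to servers behind a single link [16]. For one pool of two resources, Lou and Luo [13] obtain all four properties together with nearly the best fair utilitarian welfare. These models have no AP-dependent demands. In exchange economies, the conflict between SP, exact PO, and fairness is classical [22], and it persists for linear utilities [4, 18].

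The closest positive results are those of Cole, Gkatzelis, and Goel [5]. Their Partial Allocation (PA) mechanism is SP and gives each user at least $1/e$ of its MTP utility. It is EF for linear and for Leontief utilities. Their Strong Demand Matching mechanism, for linear utilities, is SP and nearly optimal when every good is heavily demanded. Neither satisfies SI.

For large economies, Barberà and Jackson [2] show that inefficiency persists under SP and individual rationality, assuming further conditions that include anonymity, non-bossiness, and full distribution of the goods. Our impossibility results assume only SP and EF. Córdoba and Hammond [6] and Kovalenkov [12] approach the competitive allocation by relaxing exact incentives or exact balance. Hashimoto [11] obtains exact incentives and feasibility with approximate EF. In [1, 7, 21] the incentives are approximate, and [21] treats Cobb–Douglas utilities for hardware resources. Conflicts between exact SP and exact EF are known for auction revenue [10] and random assignment [19]. We know of no earlier rule that is exactly SP, EF, and SI with vanishing worst-case loss, even for linear utilities.

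We borrow several ideas: prices computed from the other reports [6, 12], trades in fixed proportions [2], pairwise exchange from equal division [19], trade reduction [14], and the addition of a small mechanism with strict incentives [17]. The instance in Theorem 1 is a case of immiserizing growth [3]. The main new tools are Lemmas 1 and 5 and the two ways of financing exact SI.

## 3 SYSTEM MODEL AND ALLOCATION PROPERTIES

We use the model of [15]. Each AP $e\in\mathcal E$ has a link of capacity 1 and a nonempty set $\mathcal S_e$ of servers. Server $s$ holds $c_{s,r}>0$ of each computing resource $r\in\mathcal R$, where $\sum_s c_{s,r}=1$. Let $\mathcal G$ be the set of capacity constraints, one for each link and one for each pair $(s,r)$. The *system size* is
$$m=\max\Big\{2,\ |\mathcal G|,\ \max_{s,r}1/c_{s,r}\Big\}.$$

A *demand* $a=(b,d)$ consists of per-task bandwidth demands $b_e\in(0,\infty)$ and computing demands $d_r\ge0$. It is computing if $d\neq0$ and link-only if $d=0$. Write $a_e=(b_e,d)$. The demands of the $n$ users are $a_j$, $j=1,\dots,n$.

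Tasks are divisible. As in [15], allocations are non-wasteful: a user receives exactly the resources that its assigned tasks need according to its report. Suppose that $x_e$ tasks are assigned at each AP $e$ for the report $a'$. With those resources, a user of demand $a$ can run
$$u_a(x,a')=\sum_e\theta_e x_e,\qquad \theta_e=\max\{\theta:\theta a_e\le a'_e\}\tag{1}$$
tasks. This is the utility function of [15], evaluated on non-wasteful allocations. A truthful user $j$ has utility $U_j=\sum_e x_{j,e}$.

A user that has AP $e$ to itself runs
$$\psi_e(a)=\min\Big\{1/b_e,\ \sum_{s\in\mathcal S_e}\min_r c_{s,r}/d_r\Big\}$$
tasks, where zero demands impose no limit. Put $\psi=\sum_e\psi_e$. Equal division (EQ) assigns $x^{\rm EQ}_{j,e}=\psi_e(a_j)/n$. Note that $\theta_e\psi_e(a')\le\psi_e(a)$.

**Definition 1 (Allocation Rule).** A rule on a domain of demands maps each profile of $n$ reports from that domain to task numbers $x_{j,e}\ge0$ that can be placed within all capacities.

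**Definition 2 (EF, SI, SP).** A rule is EF if $u_{a_i}(x_j,a_j)\le U_i$ for all $i,j$. It is SI if $U_j\ge\psi(a_j)/n$ for all $j$. It is SP if no user can raise its value (1) by changing its own report. Each condition must hold at every profile.

**Definition 3 (Efficiency).** The *MTP value* of a profile is the maximum of $(\prod_jU_j)^{1/n}$ over feasible allocations. A rule has *ratio* $\alpha$ if its geometric mean utility is always at least $\alpha$ times the MTP value. It is *$\alpha$-PO* if at no profile does a feasible allocation give every user $j$ more than $U_j/\alpha$.

A rule with ratio $\alpha$ is $\alpha$-PO.

## 4 FAILURE OF EXISTING RULES IN LARGE SYSTEMS

### 4.1 Equal Division

EQ is SP, EF, and SI. Suppose, however, that computing demands are tiny and that each AP has its own group of $n/|\mathcal E|$ users, whose channels elsewhere are very poor. Then EQ attains only about $1/|\mathcal E|$ of the MTP value, however large $n$ is.

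### 4.2 Maximum Task Product

When only links are scarce, MTP is the market equilibrium with unit budgets [8]. Take two APs, each strongly preferred by $k$ users, and one more user with $b=(1/t,1)$, where $1<t<1+1/k$. If this user spends $s$ on link 1, the prices are $k+s$ and $k+1-s$, and its utility is
$$\frac{ts}{k+s}+\frac{1-s}{k+1-s}.$$
A truthful report makes the price ratio equal to $t$. The derivative in $s$ is then $k(1/t-1)/(k+1-s)^2<0$. So understating $t$ pays for every $k$.

### 4.3 Partial Allocation and Strong Demand Matching

With identical users, PA gives each the fraction $(1-1/n)^{n-1}\to1/e$ of its EQ utility. Strong Demand Matching confines each user to one good. If three users are indifferent between two links, one of them receives at most half a link, although SI requires two thirds.

## 5 FAIR AND STRATEGY-PROOF ALLOCATION WITH MANY USERS

### 5.1 Impossibility Results

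SP prevents one user from losing when its own channel improves. The next lemma shows that SP and EF together impose a similar restriction on a group of any size. No continuity or measurability is assumed.

**Lemma 1.** *Let $I$ be a bounded open interval. For $i=1,\dots,k$, let $U_i:I^k\to\mathbb R$ be bounded and let $q_i:I^k\to[0,\bar q]$. Suppose that*

*(a) $U_i(t')\ge U_i(t)+(t_i'-t_i)q_i(t)$ whenever $t'$ and $t$ differ only in coordinate $i$;*

*(b) $U_j(t)\ge U_i(t)+(t_j-t_i)q_i(t)$ for all $i,j,t$.*

*Let $I_0,I_1\subset I$ be nonempty open intervals, with $I_0$ to the left of $I_1$. If $U_1\ge A$ on $I_0^k$ and $U_1\le B$ on $I_1^k$, then $A\le B$.*

*Proof.* Take a smooth function $\chi$ that rises monotonically from 0 to 1 on a compact subinterval of $I_0$, falls monotonically back to 0 on a compact subinterval of $I_1$, and is locally constant elsewhere. Choose $\delta>0$ so that these subintervals, extended by $k\delta$, remain in $I_0$ and $I_1$.

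Given $\eta>0$, let $f$ be a smooth unimodal probability density of height at most $\eta/2$, with compact support in $(-\infty,\ln\delta)$. Then $\omega(g)=f(\ln g)/g$ is a density on $(0,\delta)$, and $\int|(g\omega(g))'|\,dg\le\eta$.

Use the coordinates $t_1$ and $g_l=t_{l+1}-t_l$, for $l<k$, and put
$$\varphi=\chi(t_1)\prod_l\omega(g_l),\qquad \varphi_0=\chi'(t_1)\prod_l\omega(g_l),\qquad \varphi_l=\frac{\partial(g_l\varphi)}{\partial g_l}.$$
On the support of $\varphi$, condition (b) gives $h_l:=(U_{l+1}-U_l)/g_l\in[q_l,q_{l+1}]$. Let $\partial_i$ denote the derivative in the original coordinate $t_i$. By the chain rule,
$$\begin{aligned}\sum_i(q_i\varphi+U_i\partial_i\varphi)&=U_1\varphi_0+\sum_lh_l\varphi_l+\Big(\sum_iq_i-\sum_lh_l\Big)\varphi\\ &\ge A\varphi_0^+-B\varphi_0^--\bar q\sum_l|\varphi_l|.\end{aligned}\tag{2}$$

Now consider a fine grid $(\Delta\mathbb Z)^k$, with unit vectors $\mathbf 1_i$. By (a), $\Delta q_i(t)\le U_i(t+\Delta\mathbf 1_i)-U_i(t)$. Multiplying by $\varphi(t)$ and summing by parts gives
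$$\sum_tq_i(t)\varphi(t)\le\sum_tU_i(t)\frac{\varphi(t-\Delta\mathbf 1_i)-\varphi(t)}{\Delta}.$$
Since $U_i$ is bounded and $\varphi$ is smooth, the Riemann sum of the left side of (2) is at most $O(\Delta)$. The last expression in (2) is continuous, and its integral is at least $A-B-k\bar q|I|\eta$. Let $\Delta\to0$ and then $\eta\to0$. □

**Theorem 1.** *Consider two APs with one server each, and one computing resource split equally between them. Let the domain contain all computing and all link-only demands. For every $n$ divisible by three, no SP and EF rule has ratio $0.998$.*

*Proof.* Suppose that such a rule exists for $n=3k$. Let $\xi>0$ be sufficiently small, depending on $k$. Form three groups of $k$ users:

- group L has $b=(1,1/t_i)$ and $d=0$, with $t_i\in I=(0,1)$;
- group M has $b=(1,1)$ and $d=1/4$;
- group C has $b=(2,\xi)$ and $d=1/2$.

For $i\in$ L, let $q_i$ be its share of link 2. Its utility is its share of link 1 plus $t_iq_i$. Hence SP and EF give conditions (a) and (b).

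Take $I_0=(0,\xi)$ and $I_1=(3/5-\xi,3/5)$. The table lists unit prices, with computing at AP 1 free, and lower bounds $\kappa_j$ on the cost of a task at either AP.

| Types of L | Link 1 | Link 2 | Computing at AP 2 | $\kappa$ for L, M, C |
|---|---|---|---|---|
| $I_0^k$ | $1$ | $\xi$ | $4$ | $1,\ 1,\ 2$ |
| $I_1^k$ | $5/4$ | $3/4$ | $2$ | $5/4,\ 5/4,\ 1$ |

The whole system costs at most $3+\xi$. So the numbers $r_j=k\kappa_jU_j$ have mean at most $1+\xi$.

In both cases some feasible allocation has $r_j=1-O(\xi)$ for all $j$:

- On $I_0^k$, give L all of link 1, and run one task of M and half a task of C at AP 2.
- On $I_1^k$, give L all of link 2 and a fifth of link 1. Run $4/5$ of a task of M at AP 1 and one task of C at AP 2.

In each case, divide equally within the groups and scale by $1/(1+\xi)$.

Under the rule, the mean of $\ln r_j$ is therefore at least $\ln0.998-O(\xi)$. The function $\phi(r)=r-1-\ln r$ is nonnegative, so some member of L has
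$$\phi(r_j)\le-3\ln0.998+O(\xi)<0.00602.$$
Both $\phi(0.894)$ and $\phi(1.115)$ exceed $0.00604$. Thus this member has $0.894\le r_j\le1.115$.

By (b), utilities within L differ by at most $\xi$. Hence $kU_1\ge0.894-k\xi$ on $I_0^k$, while $kU_1\le0.892+k\xi$ on $I_1^k$. This contradicts Lemma 1. □

Under MTP, the better channel of group L pushes group M onto link 1, where M also spends the budget it had used for computing. Group L loses a fifth of its tasks. An SP and EF rule cannot reproduce this loss.

Outside the MEC model, for the Cobb–Douglas utilities used in [21], Lemma 1 excludes even approximate PO.

**Theorem 2.** *Let two divisible resources be shared by users with utilities $u_j=x_j^{t_j}y_j^{1-t_j}$, where $t_j\in J=[1/4,3/4]$ is private and resources may be left unused. There is $\alpha<1$ such that, for all sufficiently large even $n$, no SP and EF rule is $\alpha$-PO.*

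*Proof.* Otherwise there is a sequence of such rules with $n\to\infty$ and $\alpha\to1$. Scale both supplies to $n$. Fix half of the users at evenly spaced types across $J$. All estimates below are uniform in the remaining types.

*Step 1: a supporting price.* The total bundles that can give each user $j$ more than $u_j/\alpha$ form an upward closed convex set that omits $(n,n)$. Separation gives prices $(p,1-p)$ with $\sum_jE_j\ge\alpha n$, where $E_j$ is the infimum cost of utility $u_j$. Thus $0<p<1$ and some utility is positive. By EF, all utilities are positive.

Let $C_j\ge E_j$ be the cost of user $j$'s bundle, and let $s_j$ be the fraction of that cost spent on the first resource. Since $\sum_jC_j\le n$, we have $\sum_j(C_j-E_j)=o(n)$. Put
$$K(t,s)=t\ln\frac ts+(1-t)\ln\frac{1-t}{1-s},\qquad L(t)=\ln\frac t{1-t}.$$
Then $E_j=C_je^{-K(t_j,s_j)}$ and $\ln u_j=\ln E_j+K(t_j,p)$. EF reads
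$$E_j\ge C_i\,e^{-K(t_j,s_i)}.\tag{3}$$

*Step 2: spending shares.* Call $i$ regular if $E_i\ge C_i/2$. The other users have total cost $o(n)$. For regular $i$, the share $s_i$ is bounded away from 0 and 1, so (3) gives $C_i=O(E_j)$ for every $j$. Some $E_j$ is at most 1, and some regular $C_i$ is at least $1/2$. Consequently, all regular costs are $O(1)$ and all $E_j$ are $\Omega(1)$.

Since $C_j-E_j\ge E_jK(t_j,s_j)\ge2E_j(t_j-s_j)^2$, the mean of $|s_j-t_j|$ tends to 0. Applying (3) in both directions shows that $t_i<t_j$ implies $s_i\le s_j$. Every fixed subinterval of $J$ holds a constant fraction of the users. Hence $s_j-t_j\to0$ uniformly for types in any closed interval $J'$ in the interior of $J$.

*Step 3: budgets.* Consecutive types differ by $O(1/n)$, and $\partial_tK(t,s)=L(t)-L(s)$. For consecutive users in $J'$, (3) therefore gives $|\ln E_j-\ln E_i|\le o(1)|t_j-t_i|$. So all $E_j$ and $C_j$ in $J'$ agree up to a factor $1+o(1)$.

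Users outside $J'$ have total cost $O(n|J\setminus J'|)+o(n)$, and $J'$ is arbitrary. Thus $E_j,C_j\to1$ on each $J'$. If $\bar t$ is the mean type, the two capacity constraints now give $\bar t\le p+o(1)$ and $1-\bar t\le1-p+o(1)$. Hence, on $J'$,
$$\ln u_j=K(t_j,\bar t)+o(1),\qquad \ln(x_j/y_j)=L(t_j)-L(\bar t)+o(1).\tag{4}$$

*Step 4: the contradiction.* Let $F(c)=K(c,c/2+1/4)$. Since $\partial_sK(0.6,0.55)<0$, we can choose $q^*$ with
$$F'(0.6)<q^*<L(0.6)-L(0.55).$$
Let the $n/2$ free types range over a short interval $I$ around $0.6$. For large $n$, SP, EF, and (4) show that $U_i=\ln u_i-q^*t_i$ and $q_i=\ln(x_i/y_i)-q^*$ satisfy the hypotheses of Lemma 1.

When all free types are near $c$, the value $U_1$ is near $F(c)-q^*c$. This function strictly decreases on $I$. Small intervals around two points of $I$ then contradict the lemma. □

### 5.2 SPTP and Properties

In this subsection all demands are computing. Fix $\varepsilon\in(0,1/10)$. From now on, $\Lambda$ denotes a bound $(m/\varepsilon)^C$, where the absolute constant $C$ may change between occurrences. Set
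$$\gamma=(\varepsilon/m)^2,\quad \xi=\varepsilon(\gamma/m)^3,\quad \rho=\frac{\xi}{10m},\quad \sigma=\Big\lceil\frac{20m}\xi\Big\rceil,\quad \tau=\frac\xi4,\quad N=\Big\lceil\frac{12}\xi\Big\rceil.$$

The rule runs a market with personal prices, and a small correction removes the resulting envy. The market may slightly exceed the capacities. It is therefore opened only when the gains from trade are large enough for other components to save the missing capacity.

**Schemes and loads.** A *scheme* is a rule that may violate capacities. By (1), nonnegative combinations of schemes preserve SP and EF, and convex combinations also preserve SI.

For a scheme $x$, let $[x]$ give each user its allocation under $x$ if this contains more tasks than EQ, and its EQ allocation otherwise. If $x$ is SP and EF, then $[x]$ is SP, EF, and SI. Indeed, a false report, or another user's allocation, is worth at most the better of the user's two truthful options.

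Let $a^s\in\mathbb R^{\mathcal G}$ list the fractions of the capacities used by one task on server $s$. Let $\Delta_e$ be the set of probability vectors on the constraints of AP $e$, and put $\kappa_e(a,p)=\min_{s\in\mathcal S_e}p\cdot a^s$.

The *load* $\ell_e(x)$ is the least multiple of the capacities of AP $e$ that accommodates the tasks $(x_{j,e})_j$. It is monotone and sublinear, and feasibility means $\ell_e\le1$ for all $e$. The minimax theorem gives $1/\psi_e=\max_{p\in\Delta_e}\kappa_e$ and
$$\ell_e(x)=\max_{p\in\Delta_e}\sum_jx_{j,e}\kappa_e(a_j,p)\le\sum_j\frac{x_{j,e}}{\psi_e(a_j)}.\tag{5}$$

**The market.** For positive prices $p\in\mathbb R^{\mathcal G}$, put
$$y_s(a,p)=\frac1{p\cdot a^s},\qquad q(a,p)=\frac{\sum_sy_s^{\sigma+1}a^s}{\sum_sy_s^\sigma}=-\nabla_p\ln\|y\|_\sigma.$$
The *price vector* of a profile is the unique minimizer of the strictly convex function
$$\sum_g(p_g-\rho\ln p_g)+\frac1n\sum_j\ln\|y(a_j,p)\|_\sigma.\tag{6}$$
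This function tends to infinity at the boundary and at infinity. Its first-order conditions, together with $p\cdot q=1$, give
$$\frac1n\sum_jq_g(a_j,p)=1-\frac{\rho}{p_g},\qquad p_g\ge\rho,\qquad \|p\|_1=1+|\mathcal G|\rho\le2.\tag{7}$$

At prices $p$, the *market offer* assigns $\frac{\|p\|_1}n\,y_s^{\sigma+1}/\|y\|_{\sigma+1}^\sigma$ tasks on server $s$. It has three properties.

1. At fixed prices, truthful reporting is optimal. This follows from Hölder's inequality, since $\theta_ey_s(a',p)\le y_s(a,p)$ for $s\in\mathcal S_e$.
2. Its utility satisfies
$$\frac{\|p\|_1}n\|y\|_{\sigma+1}\ge\frac{\|p\|_1}n\max_sy_s\ge\frac{\psi(a)}n,\tag{8}$$
because the EQ allocation costs at most $\|p\|_1/n$.
3. It consumes at most $(1+m\rho)m^{1/\sigma}q(a,p)/n\le(1+\xi/4)\,q(a,p)/n$.

**Gains from trade.** Let $v_{j,e}=\psi_e(a_j)/\psi(a_j)$, and define
$$V=\frac1{n^2}\sum_{i,j,e}|v_{i,e}-v_{j,e}|,\qquad T_e=\min_{p\in\Delta_e}\frac1n\sum_jv_{j,e}\big(1-\psi_e(a_j)\kappa_e(a_j,p)\big).$$
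Put $\Gamma=\max\{V,\max_eT_e\}$. Here $V$ measures disagreement about the APs. The quantity $T_e\ge0$ measures capacity that EQ leaves unused, since (5) gives
$$\ell_e(x^{\rm EQ})\le1-T_e.\tag{9}$$

**Lemma 2.** *At every profile, EQ attains at least $(1+m\sqrt\Gamma)^{-2}$ times the MTP value.*

*Proof.* Let $x$ be feasible, and put $\mu_{j,e}=x_{j,e}/\psi_e(a_j)$. User $j$ occupies at least the fraction $\mu_{j,e}$ of some capacity of AP $e$. Thus $\sum_{j,e}\mu_{j,e}\le m$.

Let $k_{j,e}=\psi_e(a_j)\kappa_e(a_j,p)\in[0,1]$, where $p$ attains $T_e$. By (5), $\sum_jk_{j,e}\mu_{j,e}\le1$. Let $\bar v_e$ be the mean of $v_{j,e}$ over the users, and set
$$g_j=\sum_e\big(|v_{j,e}-\bar v_e|+v_{j,e}(1-k_{j,e})\big),\quad A_j=n\sum_e\bar v_ek_{j,e}\mu_{j,e},\quad B_j=n\sum_e\mu_{j,e}.$$
Their means are at most $m\Gamma$, $1$, and $m$, respectively. Since $v_{j,e}\le\bar v_ek_{j,e}+g_j$, the gain over EQ satisfies
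$$r_j:=nU_j/\psi(a_j)\le A_j+g_jB_j.$$
By Cauchy–Schwarz, the mean of $\sqrt{r_j}$ is at most $1+m\sqrt\Gamma$. The AM–GM inequality completes the proof. □

**Lemma 3.** *There is an SP, EF, and SI scheme $x^{\rm B}$ whose load at every AP is at most $1-(V/m)^3/6$.*

*Proof.* Fix an AP $e$ and numbers $0<h_1<h_2<1$. Let $B=\{j:v_{j,e}>h_2\}$ and $S=\{j:v_{j,e}<h_1\}$. Every user starts with the share vector $\mathbf 1/n$ over the APs.

- Members of $B$ add $|S|(\mathbf 1_e-h_2\mathbf 1)/n^2$.
- Members of $S$ add $|B|(h_1\mathbf 1-\mathbf 1_e)/n^2$.

Shares remain nonnegative. A share $\mu$ of AP $e'$ is converted into $\mu\psi_{e'}(a_j)$ tasks.

A user gains from a trade exactly when it belongs to the corresponding side. All members of a side trade equally, and none can change the amount while staying on that side. As $\theta_e\psi_e(a')\le\psi_e(a)$, the scheme is SP, EF, and SI.

The shares of every AP sum to $1-|B||S|(h_2-h_1)/n^2$. Let $x^{\rm B}$ be the uniform average over $e$ and $(h_1,h_2)$. Its saving is
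$$\frac1{6|\mathcal E|n^2}\sum_{i,j,e}|v_{i,e}-v_{j,e}|^3\ge\frac{(V/m)^3}6$$
by Jensen's inequality. Now apply (5). □

**Personal statistics.** For a demand $a$, put $w_e=1/\|a_e\|_1$, $z_e=w_ea_e$, and $\bar w=w/\|w\|_\infty$. The definition of $m$ gives
$$w_e/m\le\psi_e\le mw_e.\tag{10}$$

A *description* is a tuple $X=(\omega_ez_e)_e$, where each $z_e$ is a probability vector, $\omega_e\in[0,1]$, and $\max_e\omega_e\ge1/2$. We read it as a user with demand $z_e/\omega_e$ at AP $e$, and with no access to $e$ if $\omega_e=0$. The *statistics* $p,V,T_e,\Gamma$ are defined by the same formulas for any list of $n$ descriptions, and (7) still holds. Taking $\omega=\bar w$ for each user recovers the statistics of the actual profile.

**Lemma 4.** *The functions $q$ and $\|y\|_{\sigma+1}/\psi$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in the description and in $p\in[\rho,2]^{\mathcal G}$. Replacing one description $X$ in a list by $X'$ changes each statistic by at most $\Lambda\|X-X'\|_1/n$.*

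*Proof.* Each of $\psi_e$, $\psi_e^2\kappa_e$, $y_s$, and $y_s^2a^s$ has the form $\omega_eF(z_e,p)$, with $F$ bounded by $\Lambda$ and $\Lambda$-Lipschitz. For the first two, use $1/\psi_e=\max_{\Delta_e}\kappa_e$ and (10). For the last two, note that a task of demand $z_e$ costs at least $\rho$. Such products are $\Lambda$-Lipschitz in $X$, because $\omega_e\|z_e-z'_e\|_1\le2\|X_e-X'_e\|_1$.

The normalizers $\psi$ and $Y=\max_sy_s$ are at least $1/\Lambda$, and
$$q=\frac{\sum_s(y_s/Y)^{\sigma-1}y_s^2a^s}{Y\sum_s(y_s/Y)^\sigma}.$$
The powers here are $\sigma$-Lipschitz on $[0,1]$. This proves the first assertion, and the second for $V$, $T_e$, and $\Gamma$.

Finally, (6) is $(\rho/4)$-strongly convex on $[\rho,2]^{\mathcal G}$. Its minimizer therefore moves by at most $\frac4{\rho n}\|q(X,p)-q(X',p)\|_2$. □

A user should not influence others through its report about an AP that is nearly useless to it. We therefore use *truncated descriptions* $\tilde X$, given by $\omega_e=(\bar w_e-\eta)^+$ for some $\eta\le1/2$. Put $D_{ij}=\|\tilde X_i-\tilde X_j\|_1$.

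User $j$'s *personal statistics* $p^j,T_e^j,\Gamma^j$ are computed from the truncated descriptions of the other users and one fixed dummy description. They do not depend on $j$'s report. By Lemma 4, the personal statistics of $i$ and $j$ differ by at most $\Lambda D_{ij}/n$.

They also differ from the true statistics by at most $\Lambda(\eta+1/n)$, where $\Lambda$ does not depend on $\eta$. Let $x^{\rm M}$ give each user $j$ the market offer at $p^j$. Using (7) and Lemma 4, fix $\eta=1/\Lambda$ small enough that, for $n\ge1/\eta$,
$$|T^j_e-T_e|,\ |\Gamma^j-\Gamma|\le\gamma/N,\qquad p^j\le(1+\varepsilon)p,\qquad \ell_e(x^{\rm M})\le1+\xi/2.\tag{11}$$

**Removing envy.** Relative to the EQ utility, personal statistics cause envy of order $D_{ij}/n$. The next scheme supplies a margin of order $D_{ij}/\sqrt n$. This is where the assumption $d\ne0$ is needed.

**Lemma 5.** *There is an SP scheme $x^{\rm R}$ with $0<x^{\rm R}\le x^{\rm EQ}$ such that, for all $i,j$,*
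$$u_{a_i}(x_i^{\rm R},a_i)-u_{a_i}(x_j^{\rm R},a_j)\ge\frac{D_{ij}}{\Lambda\sqrt n}\cdot\frac{\psi(a_i)}n.$$

*Proof.* Let $\zeta_e=\ln(w_e\|d\|_1)$, which is finite. Let $P_e(\zeta)$ be the length of
$$(-\infty,\zeta]\cap\bigcup_j\,[\zeta_{j,e},\ \zeta_{j,e}+1/n].$$
This function is nondecreasing and 1-Lipschitz, with values in $[0,1]$. Define
$$x^{\rm R}_{j,e}=\frac1{2mn}\left(\frac{w_{j,e}^2}{\|w_j\|_2}+w_{j,e}\exp\big(-P_e(\zeta_{j,e})/2\big)\right).$$
By (10), $x^{\rm R}\le x^{\rm EQ}$.

Consider demands $a$ and $a'$, with primes marking the quantities of $a'$. Put
$$\alpha_e=\ln\frac{w_e}{\theta_ew_e'}\ge0,\qquad \beta_e=\ln\frac{\|d'\|_1}{\theta_e\|d\|_1}\ge0.$$
Then $\zeta'_e-\zeta_e=\beta_e-\alpha_e$. Also $z_e'\ge\exp(-\alpha_e)z_e$, so $\|z_e-z_e'\|_1\le2\min\{\alpha_e,1\}$. If $\theta_e=0$, take $\alpha_e=\beta_e=\infty$; the bounds below remain valid.

Write $\hat w=w/\|w\|_2$ and $\delta_e=\alpha_e+(P_e(\zeta_e')-P_e(\zeta_e))/2$. For fixed functions $P_e$, demand $a$ prefers its own allocation to that of $a'$ by $S\,\|w\|_2/(2mn)$, where
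$$S\ge\tfrac12\|\hat w-\hat w'\|_2^2+\sum_e\hat w_e\exp\big(-P_e(\zeta_e)/2\big)\big(1-\exp(-\delta_e)\big).\tag{12}$$
Since $P_e$ is nondecreasing and 1-Lipschitz, $\delta_e\ge\alpha_e/2\ge0$.

A user's own interval lies to the right of its $\zeta_e$. Its allocation is therefore unchanged if $P_e$ is built from the other reports alone. Thus (12) proves SP.

Now let $a=a_i$, $a'=a_j$, and $D=D_{ij}$, with $P_e$ built from all reports. If $\beta_e\le\alpha_e$, then $\delta_e\ge(\alpha_e+\beta_e)/2$. Otherwise, the interval of user $i$ gives $\delta_e\ge\alpha_e+\frac12\min\{\beta_e-\alpha_e,1/n\}$. In both cases,
$$2\delta_e\ge\min\{\alpha_e+\beta_e,1/n\}.\tag{13}$$

Let $h=\|\bar w-\bar w'\|_\infty\le2\sqrt m\,\|\hat w-\hat w'\|_2$. If $h\ge\eta/2$, then (12) gives $S\ge1/\Lambda$. This suffices, since $D\le2m$.

Otherwise let $H=\{e:\bar w_e\ge\eta/2\}$. Both truncated descriptions vanish outside $H$, and $H$ contains the maximizers of both $w$ and $w'$. Put
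$$A=\max_{e\in H}\min\{\alpha_e,1\},\qquad B=\max_{e\in H}(\alpha_e+\beta_e).$$
Then $D\le m(h+2A)$. Moreover, $\ln\bar w_e=\zeta_e-\max_H\zeta$, and likewise for $a'$. Hence $|\bar w_e-\bar w'_e|\le2B$ on $H$, which gives $D\le4mB$. By (12), (13), and $\delta_e\ge\alpha_e/2$,
$$S\ge\frac{h^2+A+\min\{B,1/n\}}\Lambda\ge\frac{D^2+\min\{D,1/n\}}\Lambda\ge\frac D{\Lambda\sqrt n}.$$
Finally, $\|w\|_2\ge\psi/m^2$ by (10). □

**The rule.** Write $\langle t\rangle=\min\{1,\max\{0,t\}\}$. For each AP $e$ define a *gate* $G^e$, and for $l=1,\dots,N$ define a *layer* $L^l$:
$$G^e_j=\Big[\big\langle T_e^j/\gamma-2\big\rangle\frac{\psi_e(a_j)}{\gamma n}\mathbf 1_e+\tau x_j^{\rm R}\Big],$$
$$L^l_j=\Big[\big\langle N(\Gamma^j/\gamma-5)-l+1\big\rangle\,x_j^{\rm M}+\tau x_j^{\rm R}\Big].$$
A gate offers unused capacity at AP $e$ in return for capacity at the other APs. The layers open the market gradually. With $\nu=\varepsilon\gamma^2/2$ and $W=1-2\varepsilon-|\mathcal E|\nu\ge1-3\varepsilon$, the rule is
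$$x^{\rm SPTP}=\varepsilon x^{\rm EQ}+\varepsilon x^{\rm B}+\nu\sum_eG^e+\frac WN\sum_lL^l.\tag{14}$$

In the next three theorems, $C$ is a sufficiently large absolute constant.

**Theorem 3.** *For computing users and $n\ge(m/\varepsilon)^C$, SPTP is SP, EF, and SI.*

*Proof.* It suffices to show that the scheme inside each bracket is SP and EF. Its first term is truthful at fixed statistics, and a user cannot change its personal statistics. Together with Lemma 5, this gives SP.

In the first term, user $i$ values $j$'s allocation at most as much as the allocation it would itself receive at $j$'s statistics. By Lemma 4, this exceeds its actual utility from that term by at most $(\Lambda D_{ij}/n)\,\psi(a_i)/n$.

The second term supplies a margin of at least $(\tau D_{ij}/(\Lambda\sqrt n))\,\psi(a_i)/n$. This covers the excess once $\sqrt n\ge\Lambda^2/\tau$. □

**Theorem 4.** *For computing users and $n\ge(m/\varepsilon)^C$, SPTP is feasible at every profile.*

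*Proof.* Call $\ell_e-1$ the *excess* of a component at AP $e$. The weights in (14) sum to 1. So it suffices to show that the weighted excesses have a nonpositive sum at each AP.

Gate $e$ has nonpositive excess at every other AP. At AP $e$ its excess is at most $1/\gamma$, and by (11) it coincides with EQ if $T_e\le\gamma$. Its weighted excess at $e$ is thus at most $\varepsilon T_e/2$. By (9), this gate and the EQ component together contribute at most $-\varepsilon T_e/2$ at $e$. The scheme $x^{\rm B}$ has nonpositive excess everywhere.

If $\Gamma\le4\gamma$, every layer coincides with EQ, and the proof is complete. Otherwise, we claim that the components other than the layers save at least $\xi$ at every AP.

*Case 4.I ($V>4\gamma$).* By Lemma 3, the component $\varepsilon x^{\rm B}$ saves at least $\varepsilon(4\gamma/m)^3/6\ge\xi$.

*Case 4.II ($T_e>4\gamma$ for some $e$).* At AP $e$ the saving is at least $\varepsilon T_e/2\ge\xi$. The factor $\langle\cdot\rangle$ in gate $e$ equals 1 for all users, so every user with $v_{j,e}>\gamma$ takes its offer. These users form at least a fraction $3\gamma$ of the population, because the mean of $v_{j,e}$ is at least $T_e$. Each keeps at most $\tau$ of its EQ share at the other APs. The saving there is at least $3\nu\gamma(1-\tau)\ge\xi$.

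It remains to bound the layers. There are three kinds.

- If the factor $\langle\cdot\rangle$ is 0 for all users, the layer is EQ.
- If it is 1 for all users, everyone takes the offer, by (8) and $x^{\rm R}>0$. The excess is at most $\xi/2+\tau$.
- By (11), at most three layers remain. Each is dominated by $x^{\rm EQ}+x^{\rm M}+\tau x^{\rm R}$ and has excess at most $1+\xi/2+\tau$.

The mean excess of the layers is therefore at most $\xi/2+\tau+3/N\le\xi$. □

**Theorem 5.** *For computing users and $n\ge(m/\varepsilon)^C$, SPTP has ratio $1-6\varepsilon$.*

*Proof.* If $\Gamma<7\gamma$, then SI and Lemma 2 give at least $(1+\sqrt7\,\varepsilon)^{-2}\ge1-6\varepsilon$ times the MTP value.

Otherwise, every layer has factor 1 for every user. Let $Y_j=\max_sy_s(a_j,p)$. By (7), (8), and (11),
$$U_j\ge\frac{1-3\varepsilon}{1+\varepsilon}\cdot\frac{\|p\|_1Y_j}n.$$
Any feasible utilities $U'_j$ satisfy $\sum_jU_j'/Y_j\le\|p\|_1$. By AM–GM, their geometric mean is at most that of the numbers $\|p\|_1Y_j/n$. So SPTP attains at least $1-4\varepsilon$ times the MTP value. □

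### 5.3 Link-Only Users

Link-only users have linear utilities over link shares, and Lemma 5 is no longer available. We instead scale PA up until it satisfies SI, and then pay for the overuse. We rely on two published results for linear utilities.

- *Equilibrium [8].* An MTP allocation is a market equilibrium in which each user spends a unit budget on goods with the best value per price.
- *Partial Allocation [5].* Take an MTP allocation. Multiply user $j$'s bundle by the product of the others' utilities in it, divided by the largest product they could obtain without $j$. The resulting mechanism is SP and EF.

**Theorem 6.** *Let all demands be link-only, and let $\varepsilon\in(0,1/10)$. For an absolute constant $C$ and every $n\ge(m/\varepsilon)^C$, there is a deterministic SP, EF, and SI rule with ratio $1-3\varepsilon$.*

*Proof.* With one link, EQ is optimal, so we may take $m=|\mathcal E|\ge2$. Let *good* $g$ consist of $1-\varepsilon$ of link $g$ together with $\nu=\varepsilon/m$ of every link. One unit of each good uses the links exactly. Normalize the users' values so that $\sum_gv_{j,g}=1$. Then $v_{j,g}\ge\nu$.

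Consider an equilibrium of $n$ or $n-1$ users with supply $c\in\mathcal B=[1/2,3/2]^m$. Every good has a buyer, so $p_g\ge\nu p_{g'}$ for all $g,g'$. Hence $p_g\ge1/r$, where $r=2m/(\nu n)$. In particular, nobody buys more than $r$ of any good.

*Step 1: a scheme with a surplus.* Let $k=\lfloor1/(5mr)\rfloor\ge n/\Lambda$. For a good $g$, rank the users by $v_{j,g}$, breaking ties by index. Let $h_g^+\ge h_g^-$ be the $(k+1)$-st highest and lowest values. Starting from EQ, the top $k$ users add $(\mathbf 1_g-h_g^+\mathbf 1)/n$, and the bottom $k$ add $(h_g^-\mathbf 1-\mathbf 1_g)/n$.

Each user receives its best choice among buying, selling, and not trading, so the scheme is EF and SI. It is also SP. A user can buy only at the $k$-th highest value among the others and sell only at the $k$-th lowest, and a truthful report selects its best option.

Average this scheme over $g$, and put $Q=\max_g(h_g^+-h_g^-)$. The average uses at most $1-kQ/(nm)\le1-Q/\Lambda$ of every good.

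*Step 2: scaled PA.* Let $G_j(c)$ be the MTP value of the users other than $j$ at supply $c$, normalized so that $G_j(\mathbf 1)=1$. It is concave, monotone, and homogeneous. If $p$ is their equilibrium price vector, AM–GM shows that $P(c)=G_j(c)\,p/(n-1)$ satisfies
$$G_j(c')\le P(c)\cdot c'\quad\text{for all }c',\text{ with equality at }c'=c.\tag{15}$$

Let $x$ be an MTP allocation of supply $c$ to all $n$ users. Give user $j$ the bundle $f_jx_j$, where
$$f_j=\left(\frac{G_j(c-x_j)}{G_j(c-c/n)}\right)^{n-1}.$$
This is PA multiplied by $(1-1/n)^{1-n}$. It is therefore SP and EF, and $f_j\le e$.

The $n$-user prices $p$ are also equilibrium prices for the others at supply $c-x_j$. By (15), the point $c-x_j$ maximizes $G_j$ on the hyperplane $p\cdot c'=n-1$. This hyperplane contains $c-c/n$, so $f_j\ge1$. As user $j$ can afford $c/n$, its utility is at least $v_j\cdot c/n$.

Average this scheme over a product grid of supplies in $[1-\varepsilon,1+\varepsilon]^m$, symmetric about $\mathbf 1$. Choose the grid so that the points $c^-=c-c/n$ have spacing $s=2mr$, with at least $\varepsilon/s$ points along each axis. For $n\ge\Lambda$, all supplies used below lie in $\mathcal B$.

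The average is SP, EF, and SI. At each grid point, the MTP value is at least $(1-\varepsilon)^2$ times that of the original system. By concavity of the geometric mean, the average attains this bound too.

*Step 3: the gradients vary little.* Call a user *central* if it trades for no $g$ in Step 1. The values of two central users differ by at most $Q$ in each coordinate. At most $2mk<1/(2r)$ users are not central, while the spending on each good is at least $1/(2r)$. So every good has a central buyer.

Fix $j$ and $c,c'\in\mathcal B$. Comparing a central buyer of $g$ at $c'$ with a central buyer of $g'$ at $c$ gives
$$\frac{P_g(c')}{P_{g'}(c')}\cdot\frac{P_{g'}(c)}{P_g(c)}\le(1+Q/\nu)^2\le1+3Q/\nu^2.$$
By (15), some $g'$ has $P_{g'}(c')\le P_{g'}(c)$, and all coordinates of $P$ are at most 3 on $\mathcal B$. Therefore
$$|P_g(c')-P_g(c)|\le9Q/\nu^2\quad\text{for all }g.\tag{16}$$

*Step 4: the overuse.* At a grid point, put $h=c/n-x_j$, so that $\|2h\|_1\le s$. The function
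$$B(z)=G_j(c^-)+P(c^-)\cdot z-G_j(c^-+z)$$
is convex and nonnegative. The point $c^-+2h$ lies on the hyperplane of Step 2. Hence
$$G_j(c^-+2h)\le G_j(c^-+h)\le G_j(c^-)+P(c^-)\cdot h.$$
Since $2h$ lies in the convex hull of the points $\pm s\mathbf 1_g$, it follows that
$$\begin{aligned}G_j(c^-+h)-G_j(c^-)&\le B(2h)\\&\le\sum_g\big(2G_j(c^-)-G_j(c^-+s\mathbf 1_g)-G_j(c^--s\mathbf 1_g)\big).\end{aligned}\tag{17}$$

Along a grid line in direction $g$, the $g$-th terms telescope. By (16), their sum is at most $9sQ/\nu^2$. So the grid average of the last expression in (17) is at most $9ms^2Q/(\nu^2\varepsilon)\le\Lambda Q/n^2$.

Now $f_j-1\le2\ln f_j$ and $G_j(c^-)\ge1/2$. Thus $f_j-1$ is at most $4n$ times the left side of (17), and its average is at most $\Lambda Q/n$. Since $x_{j,g}\le r\le\Lambda/n$, the averaged scheme of Step 2 uses at most $1+\Lambda Q/n$ of every good.

Finally, give weight $1-\varepsilon$ to that scheme and weight $\varepsilon$ to the scheme of Step 1. The use of each good is at most
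$$1+\Lambda Q/n-\varepsilon Q/\Lambda,$$
which is at most 1 for $n\ge\Lambda^2/\varepsilon$. The resulting rule is SP, EF, and SI, and its ratio is at least $(1-\varepsilon)^3\ge1-3\varepsilon$. □

## 6 CONCLUSION

In a fixed MEC system with many users, exact SP, EF, and SI cost a vanishing fraction of the MTP value if all users are computing or if all are link-only. When the two kinds are admitted together, SP and EF already force a constant loss.

Several questions remain open. We have not determined the best rate of convergence, and we do not expect the constant $0.998$ to be tight. Theorem 1 concerns the MTP value, so it does not decide whether mixed populations admit asymptotically Pareto optimal rules that stay away from MTP. Both impossibility proofs also use real-valued reports, and they do not cover a fixed finite set of demands.
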